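# Learning Factor Models at the Optimal Rate in Polynomial Time Using Random Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian factor model with $p$ variables and $k$ factors has about $kp$ parameters, so it should be learnable from far fewer observations than an unstructured covariance matrix. Efficient methods are known to achieve this saving under conditions such as incoherent loadings, strong factors, or comparable noise variances. We show that no such condition is needed. From $n\gtrsim p$ observations, an estimator computed in $O(np^2)$ operations attains Kullback–Leibler error $O(kp/n)$ for every $k$-factor model, without being told $k$. This rate is minimax optimal. For an arbitrary covariance matrix, the error is at most $1+\varepsilon$ times that of the best $k$-factor model plus $O(kp/(\varepsilon n))$, provided $n\gtrsim p/\varepsilon^2$. The estimate is a diagonal matrix plus a low-rank correction, which may be indefinite. We also show how to output a model with at most $k$ factors and error $O(\alpha)$ from the optimal $O(kp/\alpha)$ observations, in time $(k/\alpha)^{O(k)}p^3$. For that task, exponential dependence on $k$ is necessary under the randomized Exponential Time Hypothesis.

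## 1 Introduction

Factor analysis explains the dependence among $p$ variables by $k$ latent variables and independent noise. The covariance matrix is then a diagonal matrix plus a positive semidefinite matrix of rank at most $k$. Much of the model's statistical appeal lies in its size. Learning a general Gaussian distribution to Kullback–Leibler (KL) error $\alpha$ takes about $p^2/\alpha$ observations, whereas counting parameters suggests $kp/\alpha$ for a factor model.

Can a polynomial-time algorithm achieve this saving for *every* factor model? General-purpose density estimators, such as compression schemes (Ashtiani et al., 2020), often come close to the parameter count, but they take exponential time. Efficient estimators usually pay for ill-conditioning in their sample size. Kelner et al. (2020) examine this tension for sparse Gaussian graphical models. For factor models, we know of no earlier polynomial-time guarantee that covers the whole class and improves on the rate $p^2/n$ of the sample covariance.

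Existing guarantees restrict the model. If the noise variances are known or equal, eigenvalue shrinkage solves the problem (Donoho et al., 2018). Kao and Van Roy (2013) study the loss used here and give an iterative heuristic for unequal variances. Bai and Li (2012) and Fan et al. (2013) assume pervasive factors and noise variances bounded above and below. Convex decompositions require incoherence or a bound on spikiness (Agarwal et al., 2012; Chandrasekaran et al., 2012; Saunderson et al., 2012). Heteroskedastic PCA (Zhang et al., 2022) also requires incoherence, as does its deflated version (Zhou and Chen, 2025), which removes the dependence on the condition number of the signal. Kelner et al. (2024) compute a useful rescaling of an ill-conditioned factor covariance, but their aim is sparse regression and they do not estimate the distribution.

Work on computation has not closed this gap. Khamaru and Mazumder (2019) give algorithms that reach stationary points of the likelihood. Dagan et al. (2022) prove global convergence of EM with one latent variable. Tunçel et al. (2022) show that exact decomposition is NP-hard in general and polynomial for fixed $k$. Their algorithm needs a noiseless input, and its exponent grows with $k$.

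Our method starts from the classical formula that expresses a noise variance through two disjoint groups of other variables (Albert, 1944; Ihara and Kano, 1986). A similar identity underlies bi-cross-validation (Owen and Perry, 2009). The formula can be arbitrarily unstable, and some noise variances cannot be identified at all. We choose the groups at random and discard their small canonical correlations. Our main lemma shows that the resulting estimates fail on only $O(k)$ coordinates and have small total error elsewhere, whatever the loadings and scales are. The failures form a perturbation of rank $O(k)$, so one spectral step can repair them without locating them.

We obtain four results. The first is an oracle inequality with leading constant $1+\varepsilon$ for an estimator whose cost is polynomial in all parameters. It involves no condition number, incoherence parameter or eigengap, and no logarithm of $p$ or $n$. The second is a matching lower bound, proved by a standard argument. The third is a sample-optimal *proper* learner, meaning one that outputs a $k$-factor model, whose running time has a fixed exponent in $p$. The fourth shows that proper learning needs time exponential in $k$ under a standard hypothesis.

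Section 2 fixes the setting and explains the obstacles. Section 3 describes the estimators, Section 4 states the guarantees, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The *leverage scores* of the rows of a matrix are the diagonal entries of the orthogonal projector onto its column space. They sum to its rank.

### 2.1 Factor Models and the Kullback–Leibler Loss

The class of $k$-factor covariance matrices is
$$\mathcal F_k=\{D+B\succ0:\ D\succeq0\text{ diagonal},\ B\succeq0,\ \operatorname{rank}B\le k\}.$$
With $\phi(x)=x-1-\log x$, define
$$F(\Sigma,\Sigma')=\operatorname{tr}\phi\big(\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}\big)=2\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big),\qquad \mathrm{OPT}_k=\inf_{\Sigma'\in\mathcal F_k}F(\Sigma,\Sigma').$$
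By continuity, the infimum is unchanged if we require $D\succ0$. From $\phi(1+x)=\int_0^x t/(1+t)\,dt$ we get
$$\phi(1+x)\le x^2\quad\text{if }|x|\le\tfrac12,\qquad\qquad \phi(1+x)\ge \tfrac14\theta|x|\quad\text{if }|x|\ge\theta,\ \theta\in(0,1].\tag{1}$$
The function $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2})\|_F$ is a metric on positive definite matrices (Bhatia, 2007, Chapter 6). Since $\phi(x)$ and $\log^2x$ are comparable on compact subsets of $(0,\infty)$,
$$F(\Sigma,\Sigma')\asymp\operatorname{dist}(\Sigma,\Sigma')^2\quad\text{whenever either side is at most }1.\tag{2}$$

For a fixed diagonal part, the best low-rank part is classical. See, for example, the proof of Proposition 2 in Khamaru and Mazumder (2019).

**Lemma 1.** *Let $D\succ0$ be diagonal. Let $\lambda_1\ge\dots\ge\lambda_p$ and $v_1,\dots,v_p$ be the eigenvalues and orthonormal eigenvectors of $D^{-1/2}\Sigma D^{-1/2}$, and put $\mathcal J=\{j\le k:\lambda_j>1\}$. The minimum of $F(\Sigma,D+B)$ over $B\succeq0$ of rank at most $k$ is*
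$$F_k(\Sigma,D):=\sum_{j\notin\mathcal J}\phi(\lambda_j),\qquad\text{attained at}\quad B=D^{1/2}\sum_{j\in\mathcal J}(\lambda_j-1)v_jv_j^\top D^{1/2}.$$

### 2.2 Challenges in Unrestricted Factor Models

Lemma 1 suggests estimating $D$ first, but there are three obstacles.

1. The matrix $D$ need not be identifiable. For instance, a factor that loads on a single coordinate can be moved into $D$.
2. A noise variance $d_i$ can be arbitrarily small compared with $\Sigma_{ii}$, yet the loss calls for accuracy relative to $d_i$.
3. Estimating every $d_i$ to the spectral accuracy $\sqrt{p/n}$ is not enough, because the squared errors can add up to $p^2/n$.

An approximate solution of the maximum likelihood problem does not directly help either. At a regular model with few factors, the sample covariance is at discrepancy of order $p^2/n$ from $\mathcal F_k$. A constant relative error in that objective is therefore much larger than the target $kp/n$.

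## 3 The Proposed Method

Given observations $x_1,\dots,x_n\in\mathbb R^p$, let $S=n^{-1}\sum_lx_lx_l^\top$. If $S$ is singular, we return the identity matrix. The method uses a confidence level $\delta\in(0,1/2)$ and two thresholds $\omega\le\theta$. Put $\tau=6\theta$.

**Step 1: Estimate the noise variances.** Assign each coordinate independently and uniformly to one of three blocks $T_1,T_2,T_3$. Compute the singular value decomposition
$$S_{T_1T_1}^{-1/2}\,S_{T_1T_2}\,S_{T_2T_2}^{-1/2}=\sum_j\rho_j\,u_jv_j^\top .$$
The $\rho_j$ are the sample canonical correlations between the first two blocks. Let $\xi_j=S_{T_1T_1}^{-1/2}u_j$ and $\zeta_j=S_{T_2T_2}^{-1/2}v_j$, padded with zeros to vectors in $\mathbb R^p$. Set
$$\tilde d_i=S_{ii}-\sum_{j:\rho_j>\tau}\frac{(S\xi_j)_i\,(S\zeta_j)_i}{\rho_j},\qquad i\in T_3.\tag{3}$$
The sum is empty if $T_1$ or $T_2$ is empty. Rotating the roles of the blocks defines $\tilde d_i$ for all $i$.

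Repeat this with $R$ independent partitions, where $R$ is the smallest odd integer that is at least $32\log(2/\delta)$. Let $\hat d_i$ be the median of the $R$ values, replaced by $S_{ii}$ if the median is not positive. Put $\hat D=\operatorname{diag}(\hat d_1,\dots,\hat d_p)$.

**Step 2: Move $\hat D$ into a confidence band.** Let $\operatorname{clip}$ replace each eigenvalue of a symmetric matrix by the nearest point of $[1-4\omega,1+4\omega]$. The main estimator is
$$\hat\Sigma=S^{1/2}\operatorname{clip}\big(S^{-1/2}\hat DS^{-1/2}\big)S^{1/2}.\tag{4}$$

**Step 3 (optional): Reduce to $k$ factors.** This step takes $k\ge1$ and an accuracy $\alpha$. Let $s=C_1k$, where $C_1$ is a sufficiently large absolute integer, and let $\gamma=\sqrt{\alpha/s}$. Rescale the coordinates so that $\hat D=I$, and put $A=I-\hat\Sigma^{-1}$. If $\operatorname{rank}A>s$, return $\hat D$.

Otherwise, build a family $\mathcal H$ of sets, starting from the empty set. For each $H\in\mathcal H$ with $|H|<s$, compute the leverage scores of the matrix $A_{H^c,\cdot}$ formed by the rows outside $H$. Add $H\cup\{i\}$ to $\mathcal H$ for every row $i$ whose score is at least $1/(2s)$.

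A *candidate* is a diagonal matrix $D$ such that, for some $H\in\mathcal H$,
$$d_i=1\quad(i\notin H),\qquad \sqrt{d_i(\hat\Sigma^{-1})_{ii}}\in\{\gamma,2\gamma,\dots,\lceil2/\gamma\rceil\gamma\}\quad(i\in H).$$
Choose the candidate with the smallest $F_k(\hat\Sigma,D)$, add the matrix $B$ given by Lemma 1, and undo the rescaling. Call the result $\tilde\Sigma$. It belongs to $\mathcal F_k$.

**Remark 1 (Equivariance).** Both estimators commute with positive rescalings of the coordinates. The map $(S,\hat D)\mapsto\hat\Sigma$ in (4) commutes with every invertible linear change of variables, because two square factors of $S$ differ by an orthogonal matrix. The loss $F$ is invariant under these changes.

**Remark 2 (Cost).** We count real arithmetic operations and charge $O(p^3)$ for a spectral decomposition. Steps 1 and 2 cost $O(np^2+p^3\log(1/\delta))$, which is $O(np^2)$ at the sample sizes below. In Step 3, each set has at most $2s^2$ extensions. There are thus at most $(2s^2+1)^s\lceil2/\gamma\rceil^s=(k/\alpha)^{O(k)}$ candidates, each evaluated in $O(p^3)$ operations.

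## 4 Theory

We first bound the error of $\hat\Sigma$ (Theorem 1 and Corollary 1) and show that its rate is optimal (Theorem 2). We then treat proper learning (Theorems 3 and 4).

**Assumption 1.** The observations are independent copies of a mean-zero vector $x$ with covariance $\Sigma\succ0$. The sub-Gaussian norm satisfies $\|v^\top x\|_{\psi_2}\le\kappa\,(v^\top\Sigma v)^{1/2}$ for all $v$.

**Assumption 2.** We have $0<\omega\le\theta\le1/40$ and $n\ge C_\kappa\,p\log(1/\delta)/\omega^2$, where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$.

**Remark 3.** Every nondegenerate centered Gaussian distribution satisfies Assumption 1 with an absolute $\kappa$. Neither assumption restricts $\Sigma$. For non-Gaussian data, $F(\Sigma,\Sigma')/2$ is the excess expected log-loss of $\mathcal N(0,\Sigma')$ over the best Gaussian distribution.

**Theorem 1 (Oracle Inequality).** *Under Assumptions 1 and 2, for each $0\le k\le p$, with probability at least $1-\delta$,*
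$$F(\Sigma,\hat\Sigma)\le\Big(1+\frac{C\omega}{\theta}\Big)\mathrm{OPT}_k+C\omega\theta(k+1),\qquad \operatorname{rank}(\hat\Sigma-\hat D)\le C\Big(\frac{\theta(k+1)}{\omega}+\frac{\mathrm{OPT}_k}{\omega^2}\Big).$$

The estimator does not depend on $k$, and the bound is deterministic, so we may apply the theorem with the best $k$. Taking $\omega^2=C_\kappa p\log(1/\delta)/n$ and $\theta=C\omega/\varepsilon$ gives the following form.

**Corollary 1.** *Let $\varepsilon\in(0,1]$ and suppose Assumption 1 holds. There is a constant $C'_\kappa$ such that, if $n\ge C'_\kappa p\log(1/\delta)/\varepsilon^2$, then with probability at least $1-\delta$,*
$$F(\Sigma,\hat\Sigma)\le\min_{0\le k\le p}\Big\{(1+\varepsilon)\,\mathrm{OPT}_k+C'_\kappa\,\frac{(k+1)\,p\log(1/\delta)}{\varepsilon n}\Big\}.$$

If $\Sigma\in\mathcal F_k$ with $k\ge1$, and $\varepsilon$ and $\delta$ are constants, the error is $O(kp/n)$. In that case $\hat\Sigma$ is a diagonal matrix plus a symmetric matrix of rank $O(k)$. This covers models with zero noise variances, arbitrarily weak or strong factors, and parameters that are not identifiable.

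**Theorem 2 (Lower Bound).** *There are absolute constants $c,p_0$ with the following property. Let $n\ge p\ge p_0$ and $1\le k\le p/2$. For every estimator $\Sigma'$ based on $n$ Gaussian observations, there is $\Sigma\in\mathcal F_k$ under which $F(\Sigma,\Sigma')\ge ckp/n$ with probability at least $1/2$.*

Hence, for small $\alpha$, the sample complexity of learning $\mathcal F_k$ to KL error $\alpha$ is $\Theta(kp/\alpha)$, and a polynomial-time algorithm attains it. The same sample size suffices when the output must have at most $k$ factors.

**Theorem 3 (Proper Learning).** *Let $k\ge1$ and $0<\alpha\le c_0$, where $c_0$ is a small absolute constant. Suppose that Assumption 1 holds, $\mathrm{OPT}_k\le\alpha$, and $n\ge C_\kappa kp\log(1/\delta)/\alpha$. Run Steps 1–3 with $\omega=\theta=\sqrt{\alpha/k}$. With probability at least $1-\delta$, the output $\tilde\Sigma\in\mathcal F_k$ satisfies $F(\Sigma,\tilde\Sigma)\le C\alpha$. The cost is $O(np^2)+(k/\alpha)^{O(k)}p^3$.*

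By Pinsker's inequality, $O(kp/\eta^2)$ observations therefore suffice to learn any Gaussian $k$-factor model properly to total variation distance $\eta$.

For the last result, a *proper learner* is a randomized Turing machine that receives $k$ and $\alpha$ and may request samples from $\mathcal N(0,\Sigma)$ to any finite precision. It outputs a rational diagonal matrix $D'\succeq0$ and a rational $p\times k$ matrix $L$. Whenever $\Sigma\in\mathcal F_k$, it must achieve $F(\Sigma,D'+LL^\top)\le\alpha$ with probability at least $2/3$.

**Theorem 4 (Hardness of Proper Learning).** *Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner runs in time $\operatorname{poly}(p,1/\alpha)$. Under the randomized Exponential Time Hypothesis, none runs in time $2^{o(k)}\operatorname{poly}(p,1/\alpha)$. Both statements hold even if $\Sigma$ has condition number at most $3$.*

This is a learning counterpart of the decomposition hardness of Tunçel et al. (2022). We prove it by a short reduction from vertex cover. Together with Theorem 1, it shows that the computational difficulty comes from prescribing the form of the output.

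## 5 Conclusion

Every Gaussian factor model can be learned in KL divergence at the minimax rate, using a few canonical correlation analyses and one clipping step. The guarantee adapts to the number of factors and tolerates misspecification. Requiring an output with at most $k$ factors leaves the sample complexity unchanged, but it forces an exponential cost in $k$ under a standard hypothesis.

Three questions remain. First, our results need $n\gtrsim p$. This is necessary for small KL error, but the error per coordinate is of interest with fewer observations. Second, Theorem 3 loses a constant factor under misspecification and applies only when $\mathrm{OPT}_k$ is small. Third, we do not know whether the leading constant in Corollary 1 can be made exactly one while keeping a remainder of order $kp/n$.

# Supplementary Material

Throughout, $W=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. Lemmas S1–S4 are stated and proved in Section S3.

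## S1 Proof of Theorem 1

Fix $k$ and put $Q=\theta(k+1)+\mathrm{OPT}_k/\theta$. We first show that, with probability at least $1-\delta$, we have $\|W\|\le\omega$ and there is a model $\Sigma^\circ=D^\circ+B\in\mathcal F_k$ with $D^\circ\succ0$ such that
$$D^\circ=\hat D\ \text{ outside a set }H^*\text{ with }|H^*|\le CQ/\omega,\qquad F(\Sigma,\Sigma^\circ)\le\mathrm{OPT}_k+C\omega Q.\tag{S1}$$

**Part 1: Decompose $\Sigma$.** Choose a deterministic diagonal $D\succ0$ with $f:=F_k(\Sigma,D)\le\mathrm{OPT}_k+\omega^2$. By Remark 1 we may assume $D=I$. Lemma 1 gives
$$\Sigma=I+B+E,\qquad BE=0,\qquad I+E\succ0,\qquad f=\operatorname{tr}\phi(I+E).$$
Write $E=E_0+E_1$, where $E_0$ collects the eigenvalues of absolute value at most $\theta$. By (1),
$$\|E_1\|_*\le4f/\theta,\qquad \operatorname{rank}E_1\le4f/\theta^2 .$$
Let $\Sigma_0=I+B+E_1\succ0$ and $r=\operatorname{rank}(B+E_1)$. Then $\theta r+\|E_1\|_*\le CQ$.

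The matrices $B,E_0,E_1$ have mutually orthogonal ranges, so $\Sigma^{1/2}=\Sigma_0^{1/2}(I+E_0)^{1/2}$. Consequently,
$$S=\Sigma_0^{1/2}(I+N)\Sigma_0^{1/2},\qquad N=E_0+W_0,\qquad W_0=(I+E_0)^{1/2}W(I+E_0)^{1/2}.$$
The columns of $(I+E_0)^{1/2}$ are deterministic and have squared norm at most $2$. Apply Lemma S4 to their normalizations. With probability at least $1-\delta/2$,
$$\|W\|\le\omega,\qquad \sum_i(W_0)_{ii}^2\le4\omega^2,\qquad \|N\|\le\theta+2\omega\le\tau/2.$$
We condition on such a sample.

**Part 2: Bound the error of the medians.** Call a partition good if $\sum_i\min\{|\tilde d_i-1-N_{ii}|,\tau\}$ is at most eight times the bound in Lemma S1. By Markov's inequality, each partition is good with probability at least $7/8$. By Hoeffding's inequality, at least $3R/4$ partitions are good, except with probability $e^{-R/32}\le\delta/2$.

For each $i$, at least half of the $R$ values are as far from $1+N_{ii}$ as their median is. At least $R/4$ of these come from good partitions. The capped error of the median is therefore at most $4/R$ times the sum of the capped errors over good partitions. Summing over $i$ gives
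$$\sum_i\min\{|\hat d_i-1-N_{ii}|,\tau\}\le C\tau r.\tag{S2}$$
A nonpositive median already has capped error $\tau$, so replacing it by $S_{ii}$ preserves (S2).

**Part 3: Construct $\Sigma^\circ$.** Put
$$\mathrm{err}_i=|\hat d_i-1-N_{ii}|+|(E_1)_{ii}|,\qquad H^*=\{i:\mathrm{err}_i>\omega\}.$$
Since $\omega\le\tau$ and $\sum_i|(E_1)_{ii}|\le\|E_1\|_*$, (S2) gives $\sum_i\min\{\mathrm{err}_i,\omega\}\le CQ$. Thus
$$|H^*|\le CQ/\omega,\qquad\sum_{i\notin H^*}\mathrm{err}_i^2\le C\omega Q .$$
Let $d_i^+=1+E_{ii}>0$. Define $d_i^\circ=d_i^+$ on $H^*$ and $d_i^\circ=\hat d_i$ elsewhere. For $i\notin H^*$ we have
$$\hat d_i\ge1-3\theta-\omega\ge0.9,\qquad |\hat d_i-d_i^+|\le\mathrm{err}_i+|(W_0)_{ii}|\le3\omega.$$
Lemma S2 and (1) yield
$$F(\Sigma,D^\circ+B)\le f+\sum_{i\notin H^*}\phi(d_i^+/\hat d_i)\le f+3\sum_{i\notin H^*}\big(\mathrm{err}_i^2+(W_0)_{ii}^2\big)\le\mathrm{OPT}_k+C\omega Q,$$
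where we used $\omega\le Q$. This proves (S1).

**Part 4: Combine the results.** We have $m:=\operatorname{rank}(\Sigma^\circ-\hat D)\le k+|H^*|\le CQ/\omega$. Lemma S3 gives
$$F(\Sigma,\hat\Sigma)\le\mathrm{OPT}_k+C\omega Q,\qquad\operatorname{rank}(\hat\Sigma-\hat D)\le C\big(Q/\omega+\mathrm{OPT}_k/\omega^2\big).$$
Substituting the value of $Q$ and using $\omega\le\theta$ completes the proof. ∎

## S2 Proofs of Theorems 2–4

### Proof of Theorem 2

Let $q=k(p-k)\ge kp/2$. At least half of the matrices $\sigma\in\{\pm1\}^{(p-k)\times k}$ satisfy $\|\sigma\|\le C\sqrt p$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of all sign matrices. Greedy selection therefore gives at least $e^{q/8}/2$ matrices with this norm bound and with pairwise Hamming distances above $q/4$.

Put $a=c_1/\sqrt n$ for a small constant $c_1$. Let $\Sigma_\sigma$ be the covariance of $(z,\,a\sigma z+z')$, where $z\in\mathbb R^k$ and $z'\in\mathbb R^{p-k}$ are independent standard Gaussian vectors. Then
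$$\Sigma_\sigma\in\mathcal F_k,\qquad \det\Sigma_\sigma=1,\qquad F(\Sigma_\sigma,\Sigma_{\sigma'})=a^2\|\sigma-\sigma'\|_F^2\le4a^2q.$$

For distinct selected $\sigma,\sigma'$, put $\Delta=a(\sigma-\sigma')/2$. Since $n\ge p$ and $c_1$ is small, $\|\Delta\|\le1$. The sum $F(\Sigma_\sigma,\Sigma')+F(\Sigma_{\sigma'},\Sigma')$ is minimized over $\Sigma'$ at $\bar\Sigma=(\Sigma_\sigma+\Sigma_{\sigma'})/2$. By the Schur complement formula, the minimum equals
$$2\log\det\bar\Sigma=2\log\det(I+\Delta\Delta^\top)\ge\|\Delta\|_F^2>a^2q/4.$$
An estimate with loss at most $a^2q/8$ thus identifies $\sigma$.

The KL divergence between any two of the sample distributions is at most $2c_1^2q$. By Fano's inequality, identification fails for some $\sigma$ with probability at least
$$1-\frac{2c_1^2q+\log2}{q/8-\log2}.$$
This is at least $1/2$ for small $c_1$ and large $p_0$. ∎

### Proof of Theorem 3

Assumption 2 holds and $Q\le3k\omega$. Work on the event of Section S1, and rescale so that $\hat D=I$. If $C_1$ is large enough, then $|H^*|\le s$ and $\operatorname{rank}A\le s$. Both $F(\Sigma,\hat\Sigma)$ and $F(\Sigma,\Sigma^\circ)$ are at most $C\alpha$. By (2) and the triangle inequality,
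$$F_k(\hat\Sigma,D^\circ)\le F(\hat\Sigma,\Sigma^\circ)\le C\alpha .$$
By the same argument, it suffices to find a candidate $D'$ with $F_k(\hat\Sigma,D')\le C\alpha$.

**Part 1: A quadratic criterion.** For diagonal $D\succ0$, let
$$A_D=I-D^{1/2}\hat\Sigma^{-1}D^{1/2}=I-D+D^{1/2}AD^{1/2}.$$
Let $g(D)$ be the Frobenius distance from $A_D$ to the set of positive semidefinite matrices of rank at most $k$. In the notation of Lemma 1 applied to $\hat\Sigma$, the eigenvalues of $A_D$ are $1-1/\lambda_j$, so
$$g(D)^2=\sum_{j\notin\mathcal J}(1-1/\lambda_j)^2.$$
Hence $g(D)^2\asymp F_k(\hat\Sigma,D)$ whenever either side is at most $1/4$. In particular, $g(D^\circ)\le C\sqrt\alpha$.

**Part 2: Locate the coordinates that matter.** Let $H$ be a maximal member of $\mathcal H$ contained in $H^*$, and put $H'=H^*\setminus H$. Let $D$ equal $D^\circ$ on $H$ and $1$ elsewhere. We claim that
$$g(D)\le2g(D^\circ).\tag{S3}$$
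This is immediate if $H'$ is empty. Otherwise $|H|<s$, so by maximality every row in $H'$ has leverage score below $1/(2s)$ in $A_{H^c,\cdot}$.

Let the columns of $O$ be an orthonormal basis for the column space of $A_{H^c,\cdot}$. Let $O_1$ and $O_2$ consist of the rows of $O$ in $H'$ and outside $H^*$, respectively. Then $\|O_1\|^2\le\|O_1\|_F^2\le1/2$, so $O_2^\top O_2\succeq I/2$. Therefore $O_1=\Gamma O_2$, where
$$\Gamma=O_1(O_2^\top O_2)^{-1}O_2^\top,\qquad \|\Gamma\|\le1.$$

The rows of $A_D$ outside $H$ form the matrix $A_{H^c,\cdot}D^{1/2}$. Its rows in $H'$ are therefore $\Gamma$ times its rows outside $H^*$. Let $A'$ be the principal submatrix of $A_D$ obtained by deleting $H'$. By symmetry,
$$A_D=JA'J^\top,\qquad J=\begin{pmatrix}I&0\\0&I\\0&\Gamma\end{pmatrix},\qquad\|J\|^2\le2,$$
with coordinates ordered as $H$, $(H^*)^c$, $H'$.

Since $D=D^\circ$ outside $H'$, the matrix $A'$ is also a principal submatrix of $A_{D^\circ}$. So there is $Z\succeq0$ of rank at most $k$ with $\|A'-Z\|_F\le g(D^\circ)$. The matrix $JZJ^\top$ then proves (S3).

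**Part 3: Round to the grid.** For small $c_0$ we have $g(D)\le1$, so $A_D\succeq-I$. Thus $X=D^{1/2}\hat\Sigma^{-1/2}$ satisfies $\|X\|^2\le2$. Its $i$th row has norm $\sqrt{d_i(\hat\Sigma^{-1})_{ii}}\in(0,2]$.

For $i\in H$, round this norm up to a multiple of $\gamma$. This defines a candidate $D'$ whose matrix $X'=D'^{1/2}\hat\Sigma^{-1/2}$ satisfies $\|X'-X\|_F\le\gamma\sqrt s=\sqrt\alpha$. Hence
$$g(D')\le g(D)+\|X'X'^\top-XX^\top\|_F\le g(D)+4\sqrt\alpha\le C\sqrt\alpha .$$
By Part 1, $F_k(\hat\Sigma,D')\le C\alpha$. The cost was bounded in Remark 2. ∎

### Proof of Theorem 4

The reduction uses the sign pattern of the precision matrix, a device in factor analysis that goes back to Reiersøl (1941). Take a graph on $p$ vertices with adjacency matrix $G$, and let $1\le k<p$. Put
$$\Omega=I+G/(2p),\qquad\Sigma=\Omega^{-1},\qquad\eta=1/(4p^3).$$
The eigenvalues of $\Omega$ lie in $[1/2,3/2]$.

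**Part 1: A cover gives a factor model.** If $H$ is a vertex cover of size $k$, then $\Omega_{H^cH^c}=I$. Therefore $\Sigma-\Sigma_{\cdot H}\Sigma_{HH}^{-1}\Sigma_{H\cdot}$ is diagonal, with entries $0$ on $H$ and $1$ elsewhere. Thus $\Sigma\in\mathcal F_k$.

**Part 2: A nearby factor model gives a cover.** Suppose $\Sigma'=D'+LL^\top\in\mathcal F_k$ satisfies $\|\Sigma'^{-1}-\Omega\|_F<\eta$. After a small perturbation we may assume $D'\succ0$. By the Woodbury formula, $\Sigma'^{-1}=D'^{-1}-B'$ with $B'\succeq0$ of rank at most $k$.

The matrix $M=D'^{-1}-\Omega+2\eta I$ satisfies $B'+\eta I\preceq M\preceq B'+3\eta I$. Its off-diagonal entries are $-G_{ij}/(2p)$. Its eigenvalues $\mu_1\ge\dots\ge\mu_p>0$ satisfy $\mu_{k+1}\le3\eta$.

Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial in these eigenvalues, which is also the sum of the principal minors of order $j$. Write $M/M_{HH}$ for the Schur complement. As in volume sampling (Deshpande et al., 2006),
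$$\sum_{|H|=k}\det(M_{HH})\operatorname{tr}(M/M_{HH})=(k+1)\,\mathsf e_{k+1}\le(k+1)\,\mathsf e_k\sum_{j>k}\mu_j .$$
Hence some $H$ of size $k$ has $\operatorname{tr}(M/M_{HH})\le3p^2\eta<1/p$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. If $H$ missed an edge $\{i,j\}$, we would therefore have
$$(M/M_{HH})_{ij}=M_{ij}-M_{iH}M_{HH}^{-1}M_{Hj}\le-1/(2p).$$
Since the Schur complement is positive definite, its trace would then be at least $1/p$. So $H$ is a vertex cover.

**Part 3: The reduction.** Run the learner with $\alpha=cp^{-6}$ on samples from $\mathcal N(0,\Sigma)$. Finite-precision samples can be simulated with polynomial overhead and negligible total variation error. Accept if the output is a valid $k$-factor model with $\|\Sigma'^{-1}-\Omega\|_F<\eta$. This can be checked in rational arithmetic.

By Part 2, we never accept a graph without a cover of size $k$. If there is such a cover, Part 1 shows that $F(\Sigma,\Sigma')\le\alpha$ with probability above $1/2$. In that case $\|\Sigma'^{-1}-\Omega\|_F\le C\sqrt\alpha<\eta$ for small $c$, and we accept.

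A polynomial-time learner would thus put vertex cover in RP. A learner with running time $2^{o(k)}\operatorname{poly}(p,1/\alpha)$ would solve vertex cover in randomized time $2^{o(p)}$. This contradicts the randomized Exponential Time Hypothesis (Impagliazzo et al., 2001). ∎

## S3 Technical Lemmas

### S3.1 Lemmas That Do Not Use the Sampling Assumptions

The first lemma is the core of the paper. It allows the low-rank part to be indefinite and to have eigenvalues of any size.

**Lemma S1 (Random Splits).** *Let $\Sigma_0\succ0$ with $\operatorname{rank}(\Sigma_0-I)=r$. Let $S=\Sigma_0^{1/2}(I+N)\Sigma_0^{1/2}$, where $N$ is symmetric, $\|N\|\le\tau/2$ and $0<\tau\le1/2$. Then the estimates (3) from one random partition satisfy*
$$\mathbb E\sum_{i=1}^p\min\{|\tilde d_i-1-N_{ii}|,\ \tau\}\le C\tau r .$$

*Proof.* By symmetry it suffices to sum over $i\in T_3$. Let $U\in\mathbb R^{p\times r}$ span the range of $\Sigma_0-I$. Write
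$$\langle a,b\rangle=a^\top Sb,\qquad |a|_S^2=\langle a,a\rangle,\qquad \bar a=\Sigma_0^{1/2}a.$$
Then
$$\langle a,b\rangle=a^\top\Sigma_0b+\bar a^\top N\bar b,\qquad\tfrac34\|\bar a\|^2\le|a|_S^2\le\tfrac54\|\bar a\|^2,\tag{S4}$$
and $\Sigma_0a=\bar a=a$ whenever $U^\top a=0$.

**Part 1: At most $r$ correlations are retained.** Let $V_t$ be the space of vectors supported on $T_t$. If $a\in V_1$, $U^\top a=0$ and $b\in V_2$, then $a^\top\Sigma_0b=a^\top b=0$. By (S4), $|\langle a,b\rangle|\le\tau|a|_S|b|_S$. Such vectors $a$ form a subspace of codimension at most $r$ in $V_1$. By the min-max principle, at most $r$ of the $\rho_j$ exceed $\tau$.

Let $V_1^+$ and $V_2^+$ be the spans of the retained $\xi_j$ and $\zeta_j$. Let $V_t^-$ be the $S$-orthogonal complement of $V_t^+$ in $V_t$. By the singular value decomposition, $V_1^-+V_2^-$ is $S$-orthogonal to $V_1^++V_2^+$, and
$$|\langle u,v\rangle|\le\tau|u|_S|v|_S\qquad(u\in V_1^-,\ v\in V_2^-).\tag{S5}$$

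**Part 2: An exact formula for $\tilde d_i$.** Fix $i\in T_3$, and let $e_i$ be the $i$th standard basis vector. For $t=1,2$, let $y_t$ be the shortest vector in $V_t$, in Euclidean norm, with $U^\top y_t=U^\top e_i$. Put $h_{it}=\|y_t\|^2$, with $h_{it}=\infty$ if there is no such vector. Let $h_i=h_{i1}+h_{i2}$, and assume for now that it is finite.

The vector $y_t$ lies in the column space $Y_t$ of the matrix obtained from $U$ by zeroing the rows outside $T_t$. This space has dimension at most $r$ and does not depend on $i$.

Put $a=e_i-y_1$ and $b=e_i-y_2$, so that $U^\top a=U^\top b=0$. Let $u$ and $v$ be the $S$-orthogonal projections of $y_1$ onto $V_1^-$ and of $y_2$ onto $V_2^-$. Then $u-v$ is the $S$-orthogonal projection of $y_1-y_2$ onto $V_1^-+V_2^-$. Since $U^\top(y_1-y_2)=0$, (S4) and (S5) give
$$(1-\tau)\big(|u|_S^2+|v|_S^2\big)\le|u-v|_S^2\le|y_1-y_2|_S^2\le\tfrac54h_i .$$
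Consequently,
$$|u|_S^2+|v|_S^2\le\tfrac52h_i,\qquad\|\bar u\|^2+\|\bar v\|^2\le4h_i.\tag{S6}$$

Consider the bilinear form
$$\beta(w,w')=\langle w,w'\rangle-\sum_{\rho_j>\tau}\frac{\langle w,\zeta_j\rangle\langle\xi_j,w'\rangle}{\rho_j}.$$
It vanishes if $w\in V_1^+$ or $w'\in V_2^+$. It equals $\langle w,w'\rangle$ if $w\in V_1^-$ or $w'\in V_2^-$. Since $\tilde d_i=\beta(e_i,e_i)=\beta(a+y_1,b+y_2)$, we obtain
$$\tilde d_i=\langle a,b\rangle-\sum_{\rho_j>\tau}\frac{\langle a,\zeta_j\rangle\langle\xi_j,b\rangle}{\rho_j}+\langle u,b\rangle+\langle a,v\rangle+\langle u,v\rangle.\tag{S7}$$

**Part 3: Bound the terms.** The vector $a$ is supported on $T_1\cup\{i\}$, and $b$ on $T_2\cup\{i\}$. Both are fixed by $\Sigma_0$. Hence (S4) gives
$$\langle a,b\rangle=1+a^\top Nb,\qquad\langle a,w\rangle=\bar w^\top Na\ \ (w\in V_2),\qquad\langle w,b\rangle=\bar w^\top Nb\ \ (w\in V_1).$$
Let $\Pi$ be the Euclidean orthogonal projector onto
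$$Y_1+Y_2+\Sigma_0^{1/2}\big(Y_1+Y_2+V_1^++V_2^+\big).$$
Its rank is at most $6r$, and it does not depend on $i$. Its range contains $y_1,y_2,\bar u,\bar v$, and $\bar w$ for all $w\in V_1^++V_2^+$.

Put $\nu_i=\|\Pi Ne_i\|+\tau\sqrt{h_i}$, so that $\|\Pi Na\|\le\nu_i$ and $\|\Pi Nb\|\le\nu_i$. Using (S5) and (S6),
$$|\langle a,b\rangle-1-N_{ii}|=|y_1^\top Nb+y_2^\top Ne_i|\le2\nu_i\sqrt{h_i},$$
$$|\langle u,b\rangle|+|\langle a,v\rangle|\le3\nu_i\sqrt{h_i},\qquad|\langle u,v\rangle|\le\tfrac54\tau h_i .$$
The retained $\zeta_j$ are $S$-orthonormal, so
$$\sum_{\rho_j>\tau}\langle a,\zeta_j\rangle^2=\sup_{w\in V_2^+,\,|w|_S\le1}(\bar w^\top Na)^2\le\tfrac43\nu_i^2.$$
The same bound holds for $\sum_{\rho_j>\tau}\langle\xi_j,b\rangle^2$. By Cauchy–Schwarz, the sum in (S7) is at most $4\nu_i^2/(3\tau)$ in absolute value. Altogether,
$$|\tilde d_i-1-N_{ii}|\le C\tau h_i+C\|\Pi Ne_i\|^2/\tau .$$
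Moreover, $\sum_i\|\Pi Ne_i\|^2=\|\Pi N\|_F^2\le\frac32r\tau^2$. Using the cap $\tau$ whenever $h_i>1$, including when $h_i=\infty$, we get
$$\sum_{i\in T_3}\min\{|\tilde d_i-1-N_{ii}|,\tau\}\le C\tau\Big(r+\sum_{i\in T_3}\min\{h_i,1\}\Big).\tag{S8}$$

**Part 4: Average over the partition.** We use the exchangeability argument of Cohen et al. (2015). For $i\in T$, let $\ell_i(T)$ be the leverage score of row $i$ in $U_{T,\cdot}$. For $i\in T_3$ and $t=1,2$, the Sherman–Morrison formula gives
$$\ell_i(T_t\cup\{i\})=\frac{h_{it}}{1+h_{it}},$$
read as $1$ if $h_{it}=\infty$. Hence $\min\{h_{it},1\}\le2\ell_i(T_t\cup\{i\})$.

The set $T_t\cup\{i\}$ is independent of the label of $i$, and the labels $t$ and $3$ are equally likely. Therefore
$$\mathbb E\sum_{i\in T_3}\ell_i(T_t\cup\{i\})=\mathbb E\sum_{i\in T_t}\ell_i(T_t)=\mathbb E\operatorname{rank}U_{T_t,\cdot}\le r .$$
Thus $\mathbb E\sum_{i\in T_3}\min\{h_i,1\}\le4r$, and (S8) completes the proof. ∎

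The next lemma uses the evidence lower bound behind the EM algorithm for factor analysis (Rubin and Thayer, 1982). That bound separates the likelihood into local terms and one common term. Shi et al. (2025) use the same separation for low-rank spatial models.

**Lemma S2 (Changing the Diagonal).** *Let $\Sigma=I+B+E$ with $B\succeq0$, $BE=0$ and $I+E\succ0$, and put $d_i^+=1+E_{ii}$. For every diagonal $D\succ0$,*
$$F(\Sigma,D+B)\le F(\Sigma,I+B)+\sum_i\phi(d_i^+/d_i).$$

*Proof.* Write $B=LL^\top$. Let $p_D$ be the marginal density of $x$ in the model $z\sim\mathcal N(0,I)$, $x\mid z\sim\mathcal N(Lz,D)$. For every conditional density $q(z\mid x)$, Jensen's inequality gives
$$-2\log p_D(x)\le\sum_i\Big\{\log(2\pi d_i)+\frac{\mathbb E_q(x-Lz)_i^2}{d_i}\Big\}+2\,\mathrm{KL}\big(q(\cdot\mid x)\,\|\,\mathcal N(0,I)\big).$$
Take $q$ to be the posterior density for $D=I$, so that equality holds at $D=I$.

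Put $K=(I+B)^{-1}$. Under $q$, the vector $x-Lz$ has mean $Kx$ and covariance $I-K$. After averaging over $x\sim\mathcal N(0,\Sigma)$, its second moment is $K\Sigma K+I-K=I+E$. We average the inequality over $x$ and subtract the equality at $D=I$. The common term cancels, leaving
$$F(\Sigma,D+B)-F(\Sigma,I+B)\le\sum_i\Big(\log d_i+\frac{d_i^+}{d_i}-d_i^+\Big)=\sum_i\big\{\phi(d_i^+/d_i)-\phi(d_i^+)\big\}.$$
Since $\phi\ge0$, the lemma follows. ∎

The first bound in the next lemma adapts the subgradient argument of Koltchinskii et al. (2011) to the loss $F$.

**Lemma S3 (Clipping).** *Suppose $\|W\|\le\omega\le1/40$. Let $\hat D,\Sigma^\circ\succ0$ be arbitrary and put $m=\operatorname{rank}(\Sigma^\circ-\hat D)$. Then the matrix (4) satisfies*
$$F(\Sigma,\hat\Sigma)\le F(\Sigma,\Sigma^\circ)+160\,\omega^2m,\qquad\operatorname{rank}(\hat\Sigma-\hat D)\le2m+8F(\Sigma,\Sigma^\circ)/\omega^2 .$$

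*Proof.* By Remark 1 we may assume $S=I$. We do not need $\hat D$ to be diagonal. Put $\lambda=4\omega\le1/10$ and $\Xi=\Sigma-I$, so that $\|\Xi\|\le\omega/(1-\omega)\le\lambda$. Let $\Delta=\hat\Sigma^{-1}-(\Sigma^\circ)^{-1}$. Expanding the definition of $F$ shows that, for every $M\succ0$,
$$F(M,\hat\Sigma)-F(M,\Sigma^\circ)=\operatorname{tr}\{(M-\hat\Sigma)\Delta\}-F(\hat\Sigma,\Sigma^\circ).\tag{S9}$$

Working in an eigenbasis of $\hat D$, we see that $\hat V=(\hat\Sigma-I)/\lambda$ is a subgradient of the nuclear norm at $\hat\Sigma^{-1}-\hat D^{-1}$. The matrix $A^\circ=(\Sigma^\circ)^{-1}-\hat D^{-1}$ has rank $m$. If $P$ is the orthogonal projector onto its kernel, then $V^\circ=\operatorname{sign}(A^\circ)+P\Xi P/\lambda$ is a subgradient at $A^\circ$. Monotonicity of subgradients gives $\operatorname{tr}\{(\hat V-V^\circ)\Delta\}\ge0$.

Put $Z=\Xi-\lambda V^\circ$. Then
$$\operatorname{tr}\{(\Sigma-\hat\Sigma)\Delta\}=\operatorname{tr}\{(\Xi-\lambda\hat V)\Delta\}\le\operatorname{tr}(Z\Delta).$$
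We have $\|Z\|\le2\lambda$, so $\hat\Sigma+Z\succ0$. Also $PZP=0$, so $\operatorname{rank}Z\le2m$. Applying (S9) with $M=\Sigma$ and with $M=\hat\Sigma+Z$, and then (1), gives
$$F(\Sigma,\hat\Sigma)-F(\Sigma,\Sigma^\circ)\le F(\hat\Sigma+Z,\hat\Sigma)-F(\hat\Sigma+Z,\Sigma^\circ)\le2m\Big(\frac{2\lambda}{1-\lambda}\Big)^2\le160\,\omega^2m .$$

For the rank bound, (1) shows that at most $4F(\Sigma,\Sigma^\circ)/\omega^2$ eigenvalues of $(\Sigma^\circ)^{-1}\Sigma$ lie outside $[1-\omega,1+\omega]$. Intersect the span of the other eigenvectors with $\ker(\Sigma^\circ-\hat D)$. The resulting subspace has codimension at most $m+4F(\Sigma,\Sigma^\circ)/\omega^2$. Its nonzero vectors satisfy
$$\frac{x^\top\hat Dx}{x^\top Sx}\in\big[(1+\omega)^{-2},(1-\omega)^{-2}\big]\subset[1-\lambda,1+\lambda].$$
By the min-max principle, the number of eigenvalues clipped on each side is at most this codimension. ∎

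### S3.2 A Lemma That Uses the Sampling Assumptions

**Lemma S4 (Concentration).** *Under Assumptions 1 and 2, for any fixed unit vectors $v_1,\dots,v_p$, with probability at least $1-\delta/2$,*
$$\|W\|\le\omega\qquad\text{and}\qquad\sum_i(v_i^\top Wv_i)^2\le\omega^2 .$$

*Proof.* Let $t=\log(4/\delta)$. By Theorem 4.6.1 of Vershynin (2018), with probability at least $1-\delta/4$,
$$\|W\|\le C\kappa^2\big(\sqrt{(p+t)/n}+(p+t)/n\big).$$

Each $v_i^\top Wv_i$ is an average of $n\ge t$ independent centered variables with sub-exponential norm at most $C\kappa^2$. Bernstein's inequality gives $\|v_i^\top Wv_i\|_{L^{2t}}\le C\kappa^2\sqrt{t/n}$. By Minkowski's inequality, the $L^t$ norm of $\sum_i(v_i^\top Wv_i)^2$ is at most $C\kappa^4pt/n$. By Markov's inequality, the sum exceeds $e$ times this value with probability at most $e^{-t}=\delta/4$.

Both claims now follow from Assumption 2 when $C_\kappa$ is large enough. ∎
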